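\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\zLP}{z_{\mathrm{LP}}}
\newcommand{\zCO}{z_{\mathrm{CO}}}
\newcommand{\zD}{z_{\mathrm{CDO}}}

\title[A conic quadratic objective over random grids]{Scaling laws for minimizing a conic quadratic objective over random grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimization of $c'x+\Omega\sqrt{x'Qx}$ over the path polytope of a random grid, one of the two test beds of Atamt\"urk and G\'omez, and ask how much of the risk of a path survives in the convex relaxation. We answer this question for their random covariance matrices, with exponentially distributed node rewards.

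If paths have $N$ arcs and $\Omega$ is fixed, the risk term raises the optimal value of the discrete problem by $N^{1/2+o(1)}$. We prove that it raises the value of the relaxation by only $N^{3/7+o(1)}$. The best branch-and-bound tree with $M\ge2$ leaves, with arbitrary disjunctions and cuts in the arc variables, certifies an increase of $\min\{N^{1/2},N^{3/7}(\log M)^{2/7}\}N^{o(1)}$. One step of the Atamt\"urk--G\'omez coordinate descent maps $t$ to $(Nt/\Omega)^{3/10}N^{o(1)}$. The main tool is a new result on last passage percolation: all nearly optimal paths spend most of their length in one sparse set of nodes.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be the path polytope of an acyclic grid whose paths have $N$ arcs, and consider the mean-risk problem
\[
(\mathrm{CO})\qquad \zCO=\min\left\{c'x+\Omega\sqrt{x'Qx}: x\in X\right\}.
\]
Write $\zD$ for the optimal value when $x$ must be a path, and $\zLP$ for the optimal value when the risk term is dropped. Then $\zLP\le\zCO\le\zD$. The discrete problem is a standard model of robust and risk-averse routing \cite{BS,NKBM}.

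Atamt\"urk and G\'omez \cite{AG} solve CO by the coordinate descent iteration
\begin{equation}\label{eq:cd}
t_{i+1}=\sigma(t_i):=\sqrt{x(t_i)'Qx(t_i)},\qquad
x(t)\in\operatorname*{arg\,min}_{x\in X}\left\{c'x+\frac{\Omega}{2t}x'Qx\right\},
\end{equation}
and use it at the nodes of a branch-and-bound tree. On random $30\times30$ grids the relaxation takes seconds. Yet for $\Omega=4$, none of the seven methods they compare solves a single discrete instance in two hours \cite[Table 6]{AG}. A fractional flow can lower its risk by spreading over many paths, at the price of using more expensive ones. How far does it spread, and where between $\zLP$ and $\zD$ does this leave $\zCO$?

The average-case theory of branch-and-bound, such as \cite{DDM} for linear packing problems with few constraints, does not address this question. The closest results come from last passage percolation. Basu, Ganguly, Hammond and Hegde \cite{BGHH} prove that the best $k$ disjoint paths lose order $k^{2/3}N^{1/3}$ per path. Averaging such paths gives a good flow for CO. Their converse bound, however, needs disjointness, that is, a bound on the flow through every node. A quadratic penalty allows paths to overlap on a large part of their length. Ganguly and Hammond \cite{GH} and Bhatia \cite{Bh} estimate nearly optimal excursions from one optimal path, whereas here polynomially many competing routes must be controlled at once. The quadratic program in \eqref{eq:cd} is also a network model of yield-stress fluids, whose nonlinear response \cite{RH} and relation to directed polymers \cite{LDRT} have been studied by simulation and scaling arguments. We know of no rigorous exponents for it on a grid.

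In this paper we determine the mean-variance frontier of the grid up to a factor $N^{o(1)}$. An excess cost $\Delta\in[N^{1/3},N]$ over $\zLP$ reduces the variance to $(N/\Delta)^{3/2}$, and no further. For fixed $\Omega$ this gives
\[
\frac{\zCO-\zLP}{\zD-\zLP}=N^{-1/14+o(1)},
\]
so the conic relaxation closes a vanishing fraction of the gap left by ignoring risk altogether. We also find the exponent of the map $\sigma$, and the best bound that a search tree of any given size can prove.

Our matrix $Q$ is the one generated in \cite{AG}. Our costs differ: we replace their uniform arc costs by exponential node rewards, because the proofs use two facts about that exactly solvable model. We do not prove the results for uniform costs.

Section~\ref{sec:form} defines the instances and states the two facts. Section~\ref{sec:cheap} describes the nearly optimal paths. Section~\ref{sec:frontier} derives the frontier and the value of the relaxation, and Section~\ref{sec:alg} treats coordinate descent and branch-and-bound.

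\section{Formulation}\label{sec:form}

\subsection{Instances}
A \emph{node} is a pair $(s,y)\in\mathbb Z^2$ with $s+y$ even. We call $s$ its \emph{level} and $y$ its \emph{height}. Arcs lead from $(s,y)$ to $(s+1,y\pm1)$. For even $N$, the grid is the union of all paths from the source $(0,0)$ to the sink $(N,0)$. It has $n$ arcs, and $X\subseteq\mathbb R^n$ is the convex hull of the incidence vectors of these paths.

All nodes carry independent exponential rewards $\omega_v$ of mean one, and an arc with tail $v$ costs $-\omega_v$. Let $T(u,v)$ be the largest reward of a path from $u$ to $v$, counting $u$ but not $v$. The \emph{deficit} of such a path is $T(u,v)$ minus its reward. Thus a source-sink path $x$ has deficit $c'x-\zLP$.

Fix an integer $r\ge0$ and $\alpha\in(0,1]$. As in \cite{AG}, let $Q=FHH'F'+D$, where all the following entries are independent of each other and of $\omega$:
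\begin{itemize}
\item $D$ is diagonal, with entries uniform on $(0,1)$;
\item $H$ is $r\times r$, with entries uniform on $(-1,1)$;
\item $F$ is $n\times r$, with entries uniform on $(-1,1)$ with probability $\alpha$ and zero otherwise.
\end{itemize}
Note that $Q\succeq D$ and $\E Q=\beta I$ for a constant $\beta$.

Throughout, $N$ is large and $L=(\ln N)^2$. We write $a\lesssim b$ if $a\le e^{C(\ln\ln N)^2}b$ for a constant $C$, and $a\approx b$ if $a\lesssim b\lesssim a$. The constant may depend on $r$ and $\alpha$, and on $\Omega$ when $\Omega$ is said to be fixed. An event holds \emph{with high probability} if its probability tends to one. It is \emph{negligible} if its probability decays faster than every power of $N$.

\subsection{Two facts from last passage percolation}
The first fact follows from Johansson \cite{J} and Ledoux and Rider \cite{LR}; see \cite[Theorem 4.1]{BGZ}.

\medskip\noindent\textbf{(F1)} For each $\psi>1$ there are $C_1,C_2>0$ such that, if $v$ is reached from $u$ by $i$ up steps and $j$ down steps with $1/\psi\le i/j\le\psi$, then
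\[
\P\left(\left|T(u,v)-(\sqrt i+\sqrt j)^2\right|\ge\xi(i+j)^{1/3}\right)\le C_1e^{-C_2\xi}\qquad(\xi>0).
\]

The second concerns the Busemann functions with parameters $1/2\mp\mu$. For their existence and marginals see \cite{Se}. The joint independence is due to Shen \cite[Theorem 2.1 and Remark 2.2]{Sh}.

\medskip\noindent\textbf{(F2)} For $0<\mu<1/2$ there are random functions $G^+,G^-$ on the nodes such that $G^\pm(u)-G^\pm(\tilde u)$ is the almost sure limit of $T(u,v)-T(\tilde u,v)$ as $v\to\infty$ in a direction determined by $\pm\mu$. On each even level $s$, the increments
\[
G^-(s,y+2)-G^-(s,y)\quad(y\ge0),\qquad G^+(s,y-2)-G^+(s,y)\quad(y\le0)
\]
are mutually independent. Each is distributed as an exponential variable of rate $1/2+\mu$ minus an independent one of rate $1/2-\mu$.

\medskip
The limit formula shows that differences of $G^\pm$ on level $s$ depend only on the rewards on levels $\ge s$. It also gives
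\begin{equation}\label{eq:dp}
G^\pm(u)=\max_v\{T(u,v)+G^\pm(v)\},
\end{equation}
where $v$ ranges over the nodes reachable from $u$ on any given later level. By translation invariance, each of $G^\pm$ is a random walk along an entire level.

Let $\Reg$ be the following event. For all nodes $u,v$ with coordinates in $[-N^2,N^2]$ and $v-u=(s,d)$, where $s\ge1$ and $|d|\le s$, we have $\omega_u\le L$ and
\begin{equation}\label{eq:reg}
2s-\frac{8d^2}{s}-Ls^{1/3}\le T(u,v)\le 2s-\frac{d^2}{2s}+Ls^{1/3}.
\end{equation}

\begin{proposition}[\textit{Regularity}]
The complement of $\Reg$ is negligible.
\end{proposition}
\begin{proof}
There are polynomially many pairs, so it suffices to treat one. The bound on $\omega_u$ is immediate. For $i,j=(s\pm d)/2$, the quantity $(\sqrt i+\sqrt j)^2=s+\sqrt{s^2-d^2}$ lies between $2s-d^2/s$ and $2s-d^2/(2s)$. Hence (F1) settles the case $|d|\le0.99s$.

If $|d|>0.99s$, the left side of \eqref{eq:reg} is negative and the right side is at least $1.5s+Ls^{1/3}$. Moreover, $T(u,v)$ is at most the passage value of an $s\times\lceil s/200\rceil$ rectangle. To that rectangle (F1) applies with a centering of at most $1.3s+9$.
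\end{proof}

\section{Cheap paths}\label{sec:cheap}

For $1\le\ell\le N$ put $\Delta_\ell=N\ell^{-2/3}$. A source-sink path is \emph{$\ell$-cheap} if its deficit is at most $\Delta_\ell$. Such a path can afford to lose $\ell^{1/3}$, one typical fluctuation, in every $\ell$ steps. We show that the $\ell$-cheap paths concentrate on a set of density about $\ell^{-2/3}$. We then construct comparably cheap paths that rarely overlap.

\subsection{One scale}
Let $\rho,R$ be even with $L^9\le\rho\le R/2$ and $R\le N$, and put $W=LR^{2/3}$. Take nodes $a$ and $b$ on levels $-R$ and $R$ with heights in $[-W,W]$. For even $y\in[-W,W]$ define
\[
\Phi_b(y)=T((\rho,y),b),\qquad \bar\Phi_a(y)=T(a,(-\rho,y))+\omega_{(-\rho,y)}-\omega_a.
\]
Thus $\bar\Phi$ is the function $\Phi$ of the rewards reflected by $s\mapsto-s$. Let $E(\rho,R)$ be the event that, for some such $a,b$ and some even $p,q$ with $|p|,|q|\le L\rho^{2/3}$,
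\begin{equation}\label{eq:E}
\bar\Phi_a(y)+\Phi_b(y)\le\bar\Phi_a(p)+\Phi_b(q)+5L\rho^{1/3}\qquad\text{for all even }|y|\le W.
\end{equation}
Informally, some nearly optimal route from $a$ to $b$ passes close to the origin. The event depends only on the rewards on the levels $\rho\le|s|<R$.

The next proof adapts the two-sided random walk comparison that Bal\'azs, Busani and Sepp\"al\"ainen \cite{BBS} use for exactly optimal paths.

\begin{proposition}[\textit{One scale}]\label{prop:scale}
$\P(E(\rho,R))\le L^{11}(\rho/R)^{2/3}$.
\end{proposition}
\begin{proof}
Apply (F2) with $\mu=L^2R^{-1/3}\le1/L$. Along a level, $G^\pm$ has drift $\pm m$ per unit of height, where $m=4\mu/(1-4\mu^2)\in[4\mu,5\mu]$. By Bernstein's inequality, outside a negligible event $\Reg$ holds and
\begin{equation}\label{eq:walk}
\left|G^\pm(s,y)-G^\pm(s,\tilde y)\mp m(y-\tilde y)\right|\le L|y-\tilde y|^{1/2}
\end{equation}
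for $s\in\{\rho,R\}$ and $|y|,|\tilde y|\le N^2$. We assume this, also for the reflected rewards, whose Busemann functions we call $\bar G^\pm$.

\emph{Step 1: comparison with $G^\pm$.}
Let $u=(\rho,y)$ with $|y|\le W$. Let $v$ attain the maximum in \eqref{eq:dp} for $G^-$ on level $R$. Then $v=(R,y+d)$, where $d$ maximizes
\[
\theta(d)=T(u,(R,y+d))-2(R-\rho)+G^-(R,y+d)-G^-(R,y).
\]
For $d\ge-2W$, inequalities \eqref{eq:reg} and \eqref{eq:walk} give
\[
\theta(d)\le-\frac{d^2}{2R}+LR^{1/3}+2mW+L|d|^{1/2}=O(L^3R^{1/3}).
\]
For an even integer $d$ nearest to $-\mu R/8$ they give
\[
\theta(d)\ge-\frac{16d^2}{R}-LR^{1/3}+m|d|-L|d|^{1/2}\ge\tfrac14L^4R^{1/3}-O(L^2R^{1/3}).
\]
Hence the maximizer has $d<-2W$, and $v$ lies below every admissible $b$.

Now let $\tilde u=(\rho,\tilde y)$ with $-W\le\tilde y<y$. Optimal paths from $u$ to $v$ and from $\tilde u$ to $b$ must meet. Exchanging their final parts gives $T(u,b)+T(\tilde u,v)\ge T(u,v)+T(\tilde u,b)$. By \eqref{eq:dp}, $G^-(u)-G^-(\tilde u)\le T(u,v)-T(\tilde u,v)$. These two inequalities, and the symmetric argument for $G^+$, yield
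\begin{equation}\label{eq:sandwich}
G^-(u)-G^-(\tilde u)\le\Phi_b(y)-\Phi_b(\tilde y)\le G^+(u)-G^+(\tilde u)
\end{equation}
for all admissible $b$ at once. The same holds for $\bar\Phi_a$ and $\bar G^\pm$.

\emph{Step 2: reduction to two random walks.}
By \eqref{eq:walk} and \eqref{eq:sandwich}, both $|\Phi_b(q)-\Phi_b(0)|$ and $|\bar\Phi_a(p)-\bar\Phi_a(0)|$ are at most $6L^3\rho^{1/3}$. Put $\eta=13L^3\rho^{1/3}$. Then \eqref{eq:E} and \eqref{eq:sandwich} imply
\begin{align*}
(G^-+\bar G^-)(\rho,y)-(G^-+\bar G^-)(\rho,0)&\le\eta\qquad(0\le y\le W),\\
(G^++\bar G^+)(\rho,y)-(G^++\bar G^+)(\rho,0)&\le\eta\qquad(-W\le y\le0).
\end{align*}
The barred and unbarred increments depend on disjoint sets of rewards. So by (F2) the left sides are two independent copies of a random walk $\Xi$, observed for $j=\lfloor W/2\rfloor$ steps. A step of $\Xi$ is $Y-\tilde Y$, where $Y,\tilde Y$ are independent gamma variables of shape $2$ and rates $1/2+\mu$ and $1/2-\mu$.

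\emph{Step 3: the probability of staying below $\eta$.}
We have $\E e^{2\mu(Y-\tilde Y)}=1$ and $\E e^{\mu(Y-\tilde Y)}=(1-4\mu^2)^2$. Let $\tau$ be the first time that $\Xi$ exceeds $\eta$. Since $Y$ has increasing failure rate, the overshoot at time $\tau$, given the past and $\tilde Y$, is stochastically smaller than $Y$. On $\{\tau>j\}$ we have $e^{2\mu\Xi_j}\le e^{\mu\eta}e^{\mu\Xi_j}$. Stopping the martingale $e^{2\mu\Xi}$ at $\min\{\tau,j\}$ therefore gives
\[
1\le\P(\tau\le j)\,e^{2\mu\eta}\,\E e^{2\mu Y}+e^{\mu\eta}(1-4\mu^2)^{2j}.
\]
Here $\E e^{2\mu Y}=e^{O(\mu)}$ and $\mu^2j\ge L^5/3$. It follows that
\[
\P(\tau>j)\le2\mu\eta+O(\mu)+(1-4\mu^2)^{2j}=O\left(L^5(\rho/R)^{1/3}\right).
\]
Squaring this bound and adding the negligible probability proves the claim.
\end{proof}

\subsection{Marked nodes}
Write $\gamma(s)$ for the height of a path $\gamma$ on level $s$. Suppose that $\Reg$ holds and that $\gamma$ is $\ell$-cheap. Cut $\gamma$ into at most $k$ segments, each with at most $h$ arcs, and let $d_i$ be their changes in height. By \eqref{eq:reg}, the reward of $\gamma$ lies between $2N-LN^{1/3}-\Delta_\ell$ and $2N-\sum_id_i^2/(2h)+kLh^{1/3}$. Since $N\le kh$, we obtain
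\begin{equation}\label{eq:disp}
\sum_id_i^2\le2h\Delta_\ell+4Lkh^{4/3}.
\end{equation}

A single use of Proposition~\ref{prop:scale} cannot locate a cheap path precisely, because its deficit over $\ell$ steps may be as large as $\ell^{1/3}$. Over shorter stretches the deficit is smaller, so we use a sequence of scales.

For $\ell\ge L^{12}$, put $R_0=2\lceil L^9\rceil$ and let $R_{j+1}$ be the largest even integer not exceeding $\sqrt{R_j\ell}$. Stop at the first index $J$ with $R_J\ge\ell/L^2$. For $j<J$ we have
\[
2R_j\le R_{j+1}\le\ell/L,\qquad R_{j+1}\le R_j^{1/3}\ell^{2/3},\qquad \ell/R_{j+1}\le2\sqrt{\ell/R_j}.
\]
In particular, $J=O(\ln\ln N)$. A node is \emph{marked} if, after it is translated to the origin, all the events $E(R_j,R_{j+1})$ with $j<J$ occur. For $\ell<L^{12}$ we mark every node.

\begin{proposition}[\textit{Marked nodes}]\label{prop:marked}
A node is marked with probability $\pi_\ell\lesssim\ell^{-2/3}$. Its mark depends only on the rewards less than $\ell$ levels away. On $\Reg$, every $\ell$-cheap path has $o(N)$ unmarked nodes, uniformly in $\ell$.
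\end{proposition}
\begin{proof}
We may assume $\ell\ge L^{12}$. The events $E(R_j,R_{j+1})$ depend on disjoint sets of levels with $|s|<R_J$. Hence $\pi_\ell\le L^{11J}(R_0/R_J)^{2/3}\lesssim\ell^{-2/3}$.

Let $\gamma$ be $\ell$-cheap, and let $R=R_j$ with $j\le J$. Cutting $\gamma$ at the levels in one residue class modulo $R$ gives at most $3N/R$ segments. Summing \eqref{eq:disp} over the $R$ classes gives
\[
\sum_s(\gamma(s+R)-\gamma(s))^2\le14LNR^{4/3}.
\]
So $|\gamma(s\pm R)-\gamma(s)|\le LR^{2/3}$ for all but $O(N/L)$ levels $s$.

Next let $j<J$. The deficits of arc-disjoint segments of $\gamma$ add up to at most $\Delta_\ell$. So the deficits of the segments between the levels $s\pm R_{j+1}$, summed over $s$, are at most $2R_{j+1}\Delta_\ell\le2NR_j^{1/3}$. All but $2N/L$ of these deficits are at most $LR_j^{1/3}$.

Discard the exceptional levels for all $j$, and those within $R_J$ of either end. This removes $O(JN/L)=o(N)$ levels. Translate a remaining node of $\gamma$ to the origin, and put $\rho=R_j$ and $R=R_{j+1}$. Let $a,(-\rho,p),(\rho,q),b$ be the nodes of $\gamma$ on levels $-R,-\rho,\rho,R$. Their heights are admissible for $E(\rho,R)$. For even $|y|\le W$,
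\begin{multline*}
T(a,(-\rho,y))+T((-\rho,y),(\rho,y))+T((\rho,y),b)\le T(a,b)\\
\le T(a,(-\rho,p))+T((-\rho,p),(\rho,q))+T((\rho,q),b)+L\rho^{1/3}.
\end{multline*}
By \eqref{eq:reg}, the middle term is at least $4\rho-L(2\rho)^{1/3}$ on the left and at most $4\rho+L(2\rho)^{1/3}$ on the right. Since $\omega_{(-\rho,y)}\le L$, inequality \eqref{eq:E} follows. Thus the node is marked.
\end{proof}

\subsection{The skeleton}
For branch-and-bound we need to consider paths that are forced through given nodes. Let $\ell\le h$ be powers of two with $1\le\ell\le N$ and $h<2N$, and put $k=\lceil N/h\rceil\le2N/h$. An \emph{$h$-pinning} is a choice of one node on each of the levels $0,h,\dots,(k-1)h$, starting with the source. If $h\ge N$, it imposes no restriction.

\begin{proposition}[\textit{Skeleton}]\label{prop:skeleton}
With high probability the following holds for all such $\ell,h$ and all $h$-pinnings. There is a set $S$ of nodes with $|S|\lesssim Nh/\ell$ such that every $\ell$-cheap path through the pinned nodes has at least $3N/4$ arcs with tail in $S$.
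\end{proposition}
\begin{proof}
Put $w=h\ell^{-1/3}\ge h^{2/3}$. The \emph{cell} $(i,j)$ consists of the nodes with $ih\le s<(i+1)h$ and $|y-jw|\le2Lw$. It has at most $3Lhw$ nodes. Call it \emph{heavy} if it has more than $L^{120}\cdot3Lhw\pi_\ell$ marked nodes. By Markov's inequality this has probability at most $L^{-120}$. These events are independent for cells whose indices $i$ are distinct and congruent modulo $3$.

There are at most $(6L)^k$ integer sequences $j_0=0,j_1,\dots,j_{k-1}$ with $\sum_i|j_{i+1}-j_i|\le Lk$. For each of them, the probability that at least $k/10$ of the cells $(i,j_i)$ are heavy is at most $2^kL^{-120k/30}$. The union bound gives $(12/L^3)^k$, and there are $O(L)$ pairs $(\ell,h)$. So with high probability $\Reg$ holds and every such sequence has fewer than $k/10$ heavy cells.

Given a pinning with heights $y_i$, put $j_i=\lfloor y_i/w\rfloor$. Let $S$ consist of the marked nodes of those cells $(i,j_i)$ that are not heavy. Then $|S|\lesssim khw\ell^{-2/3}\lesssim Nh/\ell$.

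Let $\gamma$ be an $\ell$-cheap path through the pinned nodes. Let $m_i$ be the maximum of $|\gamma(s)-y_i|$ over its levels $s\in[ih,(i+1)h]$. Cut $\gamma$ at the pinned nodes and at a maximizer for each $i$. Then \eqref{eq:disp} gives $\sum_im_i^2\le10Lkw^2$. This has two consequences.

First, at most $10k/L$ indices have $m_i>Lw$, so all but $o(N)$ nodes of $\gamma$ lie in the cells $(i,j_i)$. Second, $\sum_i|j_{i+1}-j_i|\le k+k\sqrt{10L}\le Lk$, so the heavy ones among these cells contain at most $kh/10\le N/5$ nodes of $\gamma$. By Proposition~\ref{prop:marked}, all but $o(N)$ of the other nodes are marked and hence lie in $S$.
\end{proof}

\subsection{Diversification}
In the other direction we need a random cheap path that remains diffuse after conditioning on an unlikely event. We use the unpredictable walks of Benjamini, Pemantle and Peres \cite{BPP}, in the dyadic form of H\"aggstr\"om and Mossel \cite{HM}.

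\begin{proposition}[\textit{Diversification}]\label{prop:div}
On $\Reg$, for each $\ell\in[1,N]$ there is a probability measure $\nu_\ell$ on the source-sink paths of deficit at most $L^6\Delta_\ell$, depending only on $\omega$, with the following property. The incidence vectors $\chi,\tilde\chi$ of two independent samples satisfy
\begin{equation}\label{eq:eit}
\E_{\nu_\ell\otimes\nu_\ell}\exp\left(\frac{\chi'\tilde\chi}{L^6\ell}\right)\le2.
\end{equation}
\end{proposition}
\begin{proof}
We prove the statement for $L^3\le\ell\le N/4$ with $30L^2$ in place of $L^6$. For other $\ell$, use the nearest end of this range.

Put $k=\lfloor N/(4\ell)\rfloor$, and choose even levels $0=s_0<\dots<s_{2k}=N$ with gaps in $[\ell,5\ell]$. Take independent variables $\zeta_I$, uniform on $[-1,1]$, indexed by the dyadic intervals $I$ of positive integers with $|I|\le k$. Define
\[
Z_i=Z_{2k-i}=\sum_I\zeta_I\,|I\cap\{1,\dots,i\}|\qquad(0\le i\le k).
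\]
Let $y_i$ be an even integer nearest to $\ell^{2/3}Z_i$. Since $|Z_i-Z_{i-1}|\le1+\log_2k$, we have $|y_i-y_{i-1}|\le L\ell^{2/3}\le\ell$. Join consecutive nodes $(s_i,y_i)$ by optimal paths, and let $\nu_\ell$ be the law of the result.

By \eqref{eq:reg}, a piece with $s$ arcs has reward at least $2s-9L^2\ell^{1/3}$. So the whole path has deficit at most $LN^{1/3}+18kL^2\ell^{1/3}\le30L^2\Delta_\ell$. If a piece visits a height at distance $d$ from that of one of its ends, its reward is at most $2s-d^2/(10\ell)+2L(5\ell)^{1/3}$. Hence $d\le10L\ell^{2/3}$.

For two independent samples, call $i\in\{1,\dots,k\}$ an \emph{encounter} if $|Z_i-\tilde Z_i|\le21L$, and let $U$ count the encounters. The samples can share an arc in the $i$th piece from either end only if $i$ is an encounter. Thus $\chi'\tilde\chi\le10\ell U$.

For $0\le i<j\le k$, the set $\{i+1,\dots,j\}$ contains a dyadic interval $I$ with $|I|\ge(j-i)/4$. The variable $\zeta_I$ does not affect $Z_0,\dots,Z_i$, and it enters $Z_j$ with coefficient $|I|$. So, given both sequences up to index $i$, the probability of an encounter at $j$ is at most $84L/(j-i)$. Summing over increasing $p$-tuples of indices gives
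\[
\E\binom Up\le\bigl(84L(1+\ln k)\bigr)^p\le L^{2p}.
\]
Therefore $\E e^{U/(3L^2)}\le\E\left(1+\frac1{2L^2}\right)^U\le\sum_{p\ge0}2^{-p}=2$.
\end{proof}

\section{The efficient frontier}\label{sec:frontier}

Put $\delta=2^{-9}$. The probability that some source-sink path has at least $N/4$ arcs with $D_{ee}<\delta$ is at most $4^N\delta^{N/4}$, which tends to zero. From now on we exclude this event.

\begin{corollary}[Variance of cheap flows]\label{cor:var}
With high probability the following holds for all $\ell,h$ as in Proposition~\ref{prop:skeleton}. If $x\in X$ sends its whole flow through the nodes of an $h$-pinning and $c'x\le\zLP+\Delta_\ell/2$, then $x'Qx\gtrsim N\ell/h$.
\end{corollary}
\begin{proof}
Write $x$ as a convex combination of paths. All of them pass through the pinned nodes, and at least half of the weight is on $\ell$-cheap paths. Let $A$ be the set of arcs with tail in $S$ and $D_{ee}\ge\delta$. Each of these cheap paths has at least $N/2$ arcs in $A$, so $\sum_{e\in A}x_e\ge N/4$. As $|A|\le2|S|$, the Cauchy--Schwarz inequality gives $x'Qx\ge\delta N^2/(32|S|)$.
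\end{proof}

Define the frontier $V(\Delta)=\min\{x'Qx:x\in X,\ c'x\le\zLP+\Delta\}$.

\begin{proposition}[\textit{Frontier}]\label{prop:frontier}
With high probability, for all $\Delta\ge0$,
\[
V(\Delta)\approx\min\left\{N,\ 1+(N/\Delta)^{3/2}\right\}.
\]
\end{proposition}
\begin{proof}
We begin with the lower bound. For $\Delta\le N/2$, apply Corollary~\ref{cor:var} with $h\in[N,2N)$ and with $\ell$ the largest power of two not exceeding $\min\{N,(N/(2\Delta))^{3/2}\}$. For $\Delta>N/2$, the two arcs leaving the source carry one unit of flow, so $V(\Delta)\ge1/L$ with high probability.

For the upper bound, let $x^\ell$ be the mean of $\nu_\ell$ for each power of two $\ell\le N$. Then $c'x^\ell\le\zLP+L^6\Delta_\ell$. Also $\|x^\ell\|^2=\E\chi'\tilde\chi\le L^6\ell$, by \eqref{eq:eit} and Jensen's inequality. The optimal path of the linear program has squared norm $N$. These $O(\ln N)$ flows depend only on $\omega$, and $\E Q=\beta I$. By Markov's inequality, with high probability all of them satisfy $x'Qx\le\beta L\|x\|^2$. Now take the smallest $\ell$ with $L^6\Delta_\ell\le\Delta$, or the optimal path if there is none.
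\end{proof}

Let $x^*$ be the optimal solution of CO, and put $t^*=\sqrt{{x^*}'Qx^*}$.

\begin{corollary}[Value of the relaxation]\label{cor:co}
With high probability, for all $\Omega\in[N^{-1/6},N]$,
\[
\zCO-\zLP\approx\Omega^{4/7}N^{3/7},\qquad t^*\approx(N/\Omega)^{3/7},\qquad \zD-\zLP\approx\Omega N^{1/2}.
\]
\end{corollary}
\begin{proof}
The number $\Delta=\Omega^{4/7}N^{3/7}$ lies in $[N^{1/3},N]$ and satisfies $\Omega(N/\Delta)^{3/4}=\Delta$. By Proposition~\ref{prop:frontier},
\[
(c'x^*-\zLP)+\Omega t^*\le\Delta+\Omega\sqrt{V(\Delta)}\lesssim\Delta.
\]
Both terms on the left are nonnegative, so each is $\lesssim\Delta$. The lower bound in Proposition~\ref{prop:frontier} then gives $\Omega t^*\gtrsim\Delta$. This proves the first two claims. For the third, every path has $x'Qx\ge3\delta N/4$, and $\zD\le\zLP+\Omega\sqrt{V(0)}$ because the linear program almost surely has a unique solution.
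\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{Coordinate descent}
Following \cite{AG}, we start \eqref{eq:cd} from $t_0=\infty$, so the first subproblem is the linear program.

\begin{proposition}[\textit{Contraction exponent}]\label{prop:cd}
With high probability,
\[
\sigma(t)\approx(Nt/\Omega)^{3/10}\qquad\text{whenever }N^{-2/3}\le\Omega/t\le N.
\]
For fixed $\Omega>0$, with high probability the iterates satisfy, uniformly in $i\ge1$,
\[
\ln\frac{t_i}{t^*}=\frac1{14}\left(\frac3{10}\right)^{i-1}\ln N+O\left((\ln\ln N)^2\right).
\]
\end{proposition}
\begin{proof}
Put $\lambda=\Omega/t$. The number $\Delta=\lambda^{2/5}N^{3/5}$ lies in $[N^{1/3},N]$ and satisfies $\lambda(N/\Delta)^{3/2}=\Delta$. By Proposition~\ref{prop:frontier},
\[
(c'x(t)-\zLP)+\tfrac\lambda2\sigma(t)^2\le\Delta+\tfrac\lambda2V(\Delta)\lesssim\Delta.
\]
As in Corollary~\ref{cor:co}, this forces $\sigma(t)^2\approx(N/\Delta)^{3/2}=(N/\lambda)^{3/5}$.

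Now fix $\Omega$ and put $\varepsilon_i=\ln t_i-\frac37\ln N$. Since $t_1^2=V(0)\approx N$, we have $\varepsilon_1=\frac1{14}\ln N+O((\ln\ln N)^2)$. The first claim gives $\varepsilon_{i+1}=\frac3{10}\varepsilon_i+O((\ln\ln N)^2)$ as long as $\Omega/t_i$ is in the stated range. By induction it stays in that range, and the errors form a geometric series. Finally, $t^*\approx N^{3/7}$ by Corollary~\ref{cor:co}.
\end{proof}

In particular, $t_{i+1}<t_i/2$ during the first $(1-o(1))\ln\ln N/\ln(10/3)$ iterations. So the number of quadratic programs, which appears independent of the dimension in the experiments of \cite{AG}, is unbounded in our model.

\begin{remark}
On the grid instance of \cite[Table 1]{AG}, lowering the tolerance from $10^{-1}$ to $10^{-12}$ takes $21$ more quadratic programs. This is a factor $10^{-11/21}$, or about $0.30$, per step. The agreement with $3/10$ is only suggestive. That instance is small and has different costs, and Proposition~\ref{prop:cd} does not resolve the final phase of convergence.
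\end{remark}

\subsection{Branch-and-bound}
An \emph{$M$-cover} is a family of at most $M$ convex subsets of $X$ that together contain every path. Its \emph{bound} is the infimum of the objective of CO over their union. The leaves of a search tree, open or pruned, form such a cover. This holds for any disjunctions and any valid cuts in the variables $x$, even if each leaf is replaced by its integer hull. Let $z_M$ be the supremum of the bounds of all $M$-covers.

\begin{proposition}[\textit{Best bound with $M$ leaves}]\label{prop:bb}
Fix $\Omega>0$ and let $M=M(N)\ge2$. With high probability,
\[
z_M-\zLP\approx\min\left\{N^{1/2},\ N^{3/7}(\ln M)^{2/7}\right\}.
\]
A tree that branches on single variables achieves a bound of this order.
\end{proposition}
\begin{proof}
Put $B=\min\{\ln M,N^{1/4}\}$ and $\ell_0=N^{6/7}B^{-3/7}$. Then $B\ell_0\le N$, and the claimed order is $\Delta_{\ell_0}=\sqrt{B\ell_0}$.

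\emph{A tree that achieves the bound.}
Let $h$ be the smallest power of two with $h\ge\min\{N,LN/B\}$, and let $\ell$ be the largest power of two with $\ell\le\ell_0$. Then $\ell\le h<2N$ and $N/h\gtrsim B$. Also $k=\lceil N/h\rceil$ satisfies $k-1\le B/L$.

For each of the levels $h,\dots,(k-1)h$, branch on the at most $N$ arcs entering it, one after another, until one of them is fixed to $1$. The tree has at most $(N+1)^{k-1}\le M$ leaves, and every nonempty leaf determines an $h$-pinning. By Corollary~\ref{cor:var}, each point of a leaf has $c'x-\zLP>\Delta_\ell/2$ or $x'Qx\gtrsim B\ell$. In both cases its objective exceeds $\zLP$ by $\gtrsim\Delta_{\ell_0}$.

\emph{No cover does better.}
Since $z_M\le\zD$, Corollary~\ref{cor:co} lets us assume $B=\ln M$. Condition on $\omega\in\Reg$ and put $\nu=\nu_{\ell_0}$. Call a path $\chi$ \emph{hedged} if $F'\chi\in[-1,1]^r$, and let $p$ be the $\nu$-measure of the hedged paths. We claim that $p\ge N^{-r}$ with high probability.

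This is trivial for $r=0$. For $r\ge1$, the rows of $F$ are independent, identically distributed, centered, bounded and nonlattice. By Stone's local limit theorem \cite{St}, there is $\kappa>0$ such that a sum of $j$ rows lies in $[-1,1]^r$ with probability $(\kappa+o(1))j^{-r/2}$. The same expression bounds from above, uniformly, the probability of every translate of this cube. Hence $\E p=(\kappa+o(1))N^{-r/2}$. Conditioning on the shared rows shows that two paths with at most $N/L$ common arcs are both hedged with probability at most $(\kappa^2+o(1))N^{-r}$. The other pairs have negligible $\nu\otimes\nu$-measure by \eqref{eq:eit}, since $\ell_0\le2N^{6/7}$. So $\E p^2\le(1+o(1))(\E p)^2$, and Chebyshev's inequality proves the claim.

Now take any $M$-cover. One of its members contains a set $\mathcal A$ of hedged paths with $\nu(\mathcal A)\ge N^{-r}/M$. By convexity it also contains $\bar x=\E_\nu[\chi\mid\mathcal A]$, and $c'\bar x\le\zLP+L^6\Delta_{\ell_0}$. Jensen's inequality and \eqref{eq:eit} give
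\[
\exp\left(\frac{\|\bar x\|^2}{L^6\ell_0}\right)\le\E\left[\exp\left(\frac{\chi'\tilde\chi}{L^6\ell_0}\right)\,\middle|\,\chi,\tilde\chi\in\mathcal A\right]\le2M^2N^{2r}.
\]
Since $F'\bar x\in[-1,1]^r$, we get $\bar x'Q\bar x\le r^3+\|\bar x\|^2\lesssim B\ell_0$. The objective at $\bar x$ therefore exceeds $\zLP$ by $\lesssim\Delta_{\ell_0}$.
\end{proof}

\begin{corollary}[Tree size]
Fix $\Omega,\epsilon>0$. With high probability, every cover that closes a fraction $\epsilon$ of the root gap $\zD-\zCO$ has at least $\exp(N^{1/4-o(1)})$ members.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:co}, the root gap is $\gtrsim N^{1/2}$. Apply Proposition~\ref{prop:bb} with $\ln M=N^{1/4}e^{-(\ln\ln N)^3}$.
\end{proof}

\begin{remark}
For diagonal $Q$, that is, $r=0$, the polymatroid inequalities of \cite{AN} do not change these exponents. Indeed, let $\varphi$ be convex on $[0,1]^n$ and at most $\sqrt{x'Qx}$ at all binary points. Sort the coordinates of $x$ in decreasing order and write $x$ as a convex combination of the indicators of its level sets. This gives
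\[
\varphi(x)\le\sum_ix_{(i)}\left(\sqrt i-\sqrt{i-1}\right)\le\sqrt{1+\ln n}\,\|x\|.
\]
So the upper bounds above persist with $\varphi$ as the risk term. They do not cover branching on a variable that represents the risk, or risk inequalities that use the path constraints. They are limits of the relaxation and do not show that the discrete problem is hard.
\end{remark}

\section{Conclusions}

On a random grid, a flow can diversify away almost all of the risk of a path at a cost much smaller than that risk. The frontier $V(\Delta)\approx(N/\Delta)^{3/2}$ and its pinned version determine three exponents: $3/7$ for the relaxation, $3/10$ for coordinate descent, and $2/7$ for the progress of branch-and-bound. In this model, a polynomial speed-up of the node solver cannot change the exponent of the bound reached in polynomial time. It remains open to remove the factors $N^{o(1)}$, to treat general cost distributions, and to find the number of leaves needed to close the gap completely.

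\end{document}
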